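# Endpoint stress regularity for convex variational problems on Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stress $\sigma=DW(\nabla u)$ of convex variational problems with $p$-growth and mixed boundary conditions on admissible domains. For pure Dirichlet or Neumann conditions these are all bounded Lipschitz domains. The force lies in $L^{p'}$, and the boundary data are traces of functions in $W^{2,p}$ and $W^{1,p'}$. For densities satisfying a convexity inequality with exponents $r$ and $s$, Knees proved that $\sigma\in B^{1/r}_{\tau,\infty}$ if $\tau=pr/(p+s)>1$. For $s>0$ we lower the last index from $\infty$ to $r$, which is optimal for $r=2$, $s=p-2$. For the latter exponents, $p>2$ and a force with $1-2/p$ derivatives, we raise the order of differentiability from $1/2$ to the optimal value $1-1/p$. For systems of $p$-structure we prove a nonlinear version of the $H^{3/2}$ theorem of Jerison and Kenig. It gives $\sigma\in W^{1/p',p'}$ for $p\le2$ and $u\in W^{1+1/p,p}$ for $p\ge 2$.

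**Keywords** Global stress regularity · Lipschitz domain · Besov space · $p$-Laplace system · Carleson measure

**Mathematics Subject Classification** 35J70 · 35B65 · 49N60 · 42B37

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with Dirichlet boundary $\Gamma_D$, Neumann boundary $\Gamma_N$ and exterior normal $\mathfrak n$. We consider minimizers $u$ of

$$\int_\Omega \big(W(\nabla v)-f\cdot v\big)\,dx-\int_{\Gamma_N}H\mathfrak n\cdot v\,dS,\qquad v\in W^{1,p}(\Omega;\mathbb R^m),\quad v=g\text{ on }\Gamma_D,\tag{1.1}$$

and ask how smooth the stress $\sigma=DW(\nabla u)$ is up to the boundary. The density $W$ has $p$-growth and satisfies, for some $r>1$ and $s\ge0$,

$$|DW(A)-DW(B)|^r\le C(1+|A|^s+|B|^s)\,(DW(A)-DW(B)):(A-B).\tag{1.2}$$

It is therefore convex, but need not be strictly convex. Carstensen and Müller [2] studied the local regularity of $\sigma$ under (1.2). Knees [14, Theorem 2.2] obtained a global result from a convexity inequality which implies (1.2). On admissible domains, for $f\in L^{p'}$ and suitable $g$, $H$, it reads

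$$\sigma\in\mathcal N^{1/r,\tau}(\Omega)=B^{1/r}_{\tau,\infty}(\Omega),\qquad \tau=\frac{pr}{p+s}>1.\tag{1.3}$$

Here $p$ may be replaced by $\alpha$ if $\nabla u\in L^\alpha$. This is still the global result quoted in the numerical analysis of such problems [3, Remark 4.9].

The proof of (1.3) adapts the translation method of Savaré [16] and of Ebmeyer and Frehse [9,10], which has since been extended to $(p,q)$-growth [12]. That method estimates one translation at a time. It therefore leads to Nikolskii spaces, and to Sobolev spaces only below the critical order. For the Laplacian the critical order is attained: $u\in H^{3/2}(\Omega)$ by Jerison and Kenig [13], and Costabel [4] showed that $3/2$ cannot be increased even on $C^1$ domains. Related linear results for systems and mixed problems are in [5,1]. Lewis and Nyström [15] obtained Carleson measure estimates for positive scalar $p$-harmonic functions vanishing on part of a Lipschitz boundary, by arguments that use the comparison principle. We know of no endpoint result for nonlinear systems on general Lipschitz domains.

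We improve (1.3) in three ways, on the same domains and with $f\in L^{p'}$, $g\in W^{2,p}$, $H\in W^{1,p'}$.

First, if $s>0$, then with the same $\tau$ (Theorem 2.1(a))
$$\sigma\in B^{1/r}_{\tau,r}(\Omega).\tag{1.4}$$

Second, if $r=2$, $s=p-2>0$ and $f\in\mathcal N^{1-2/p,p'}$, then $\tau=p'$ and the order $1/2$ rises to $1-1/p$ (Theorem 2.1(b)):
$$\sigma\in\mathcal N^{1-1/p,\,p'}(\Omega).\tag{1.5}$$

Third, for systems of $p$-structure with parameter $\kappa\in\{0,1\}$ and any $1<p<\infty$ (Theorem 2.2),
$$(\kappa+|\nabla u|)^{\frac{p-2}2}\nabla u\in W^{1/2,2}(\Omega).\tag{1.6}$$
This gives $\sigma\in W^{1/p',p'}(\Omega)$ for $p\le2$ and $u\in W^{1+1/p,p}(\Omega)$ for $p\ge2$, the endpoints missing in [14, Corollary 2.3] and [16].

Examples with $r=2$, $s=p-2$ show that all three statements are optimal. For densities without $p$-structure we leave open whether (1.4) holds when $s=0$ and $\tau=r$, or when $\alpha>p$ and $\tau=\alpha r/(\alpha+s)$. In these cases we obtain it for every smaller $\tau$. Densities depending only on the symmetric gradient are not treated.

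The proofs start from a Rellich-type bound for the energy in boundary strips, which is implicit in the computations of [14,16]. We then integrate over all translations before taking absolute values. For (1.6) we flatten the boundary by the Dahlberg–Kenig–Stein map, as in the linear theory [5]. The resulting error is the integral of $|\nabla u|^p$ against a Carleson measure whose norm is not small. The main new step is a decay estimate which nevertheless allows this error to be absorbed. Normal differences are recovered from tangential ones through the equation, an idea also found in [8].

Section 2 contains the results for convex problems, their proofs and the examples. Section 3 transfers them to some nonconvex problems. Two geometric lemmas are proved in the appendix.

## 2 The convex case

### 2.1 Notation

Throughout, $d\ge2$, $m\ge1$, $1<p<\infty$ and $p'=p/(p-1)$. We write $x=(x',x_d)$, $\triangle_hw=w(\cdot+h)-w$ and $|h|_\varepsilon=\max\{|h|,\varepsilon\}$. The mean of $w$ over $E$ is $\langle w\rangle_E$. With $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ we put

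$$\Omega^t=\{x\in\Omega:\delta(x)\le t\},\qquad L_t=\Omega^{2t}\setminus\Omega^t,\qquad\Omega_h=\{x\in\Omega:x+h\in\Omega\}.$$

For $0<\lambda<1$, $1\le\tau<\infty$ and $1\le q\le\infty$, the Besov space $B^\lambda_{\tau,q}(\Omega)$ consists of all $w\in L^\tau(\Omega)$ such that

$$|h|^{-\lambda}\|\triangle_hw\|_{L^\tau(\Omega_h)}\in L^q\big(\{|h|<1\},|h|^{-d}dh\big).\tag{2.1}$$

On Lipschitz domains this is the interpolation space $(L^\tau,W^{1,\tau})_{\lambda,q}$, see [6]. We have $W^{\lambda,\tau}=B^\lambda_{\tau,\tau}$ and $\mathcal N^{\lambda,\tau}=B^\lambda_{\tau,\infty}$.

Constants may depend on $\Omega$, $W$, the data and $u$. They do not depend on the parameters $h,t,\ell,\varepsilon,\theta,\gamma$ unless a subscript says so.

### 2.2 The minimization problem

We use the following hypotheses on $W:\mathbb R^{m\times d}\to\mathbb R$.

**H1** $W\in C^1$, $\ c|A|^p-C\le W(A)\le C(1+|A|^p)$ and $|DW(A)|\le C(1+|A|^{p-1})$.

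**H2** Inequality (1.2) holds with $r>1$, $s\ge0$.

**H3** ($p$-structure) For some $\kappa\in\{0,1\}$ and with $\omega=\kappa+|A|+|B|$,
$$\begin{aligned}(DW(A)-DW(B)):(A-B)&\ge c\,\omega^{p-2}|A-B|^2,\\ |DW(A)-DW(B)|&\le C\omega^{p-2}|A-B|.\end{aligned}\tag{2.2}$$

Hypothesis H3 covers $W(A)=|A|^p/p$ and all densities of [14, Sect. 2.5.3]. Note that H1 and H2 force $r\ge2$, since otherwise $DW$ would be locally Hölder continuous with exponent greater than one.

Each of H2 and H3 implies convexity. A convex $W$ with H1 satisfies

$$W(B)-W(A)-DW(A):(B-A)\ge c|A|^p-C(1+|B|^p).\tag{2.3}$$

Indeed, with $\xi=DW(A)$ and the conjugate function $W^*$, the left side equals $W(B)+W^*(\xi)-\xi:B$. We have $W^*(\xi)\ge c|\xi|^{p'}-C$, and $\xi:A\ge W(A)-W(0)$ gives $|\xi|^{p'}\ge c|A|^p-C$.

Let $V(A)=(\kappa+|A|)^{(p-2)/2}A$ and $\vartheta=\min\{1/p,1/p'\}$. It is well known that $|V(A)-V(B)|\simeq\omega^{p/2-1}|A-B|$, see [7], and clearly $1+|V(A)|^2\simeq1+|A|^p$. With $z=|V(A)-V(B)|\le C\omega^{p/2}$, hypothesis H3 therefore yields

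$$z^2\le C(DW(A)-DW(B)):(A-B),\tag{2.4}$$

$$\begin{aligned}|DW(A)-DW(B)|&\le C\omega^{p/2-1}z\le C\omega^{p-1-p\vartheta}z^{2\vartheta},\\ |A-B|&\le C\omega^{1-p/2}z\le C\omega^{1-p\vartheta}z^{2\vartheta}.\end{aligned}\tag{2.5}$$

The sets $\Gamma_D,\Gamma_N\subset\partial\Omega$ are relatively open, disjoint, and cover $\partial\Omega$ up to a set of surface measure zero. We always assume

$$f\in L^{p'}(\Omega;\mathbb R^m),\qquad g\in W^{2,p}(\Omega;\mathbb R^m),\qquad H\in W^{1,p'}(\Omega;\mathbb R^{m\times d}),\tag{2.6}$$

and we extend $g$ and $H$ to $\mathbb R^d$ within these classes. A minimizer $u$ of (1.1) satisfies

$$\int_\Omega(\sigma-H):\nabla v\,dx=\int_\Omega(f+\operatorname{div}H)\cdot v\,dx\tag{2.7}$$

for all $v\in W^{1,p}(\Omega)$ vanishing on $\Gamma_D$. In particular $-\operatorname{div}\sigma=f$. We abbreviate

$$G=1+|\nabla u|^p,\qquad\mathcal D(x,y)=(\sigma(x)-\sigma(y)):(\nabla u(x)-\nabla u(y)),$$

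so that $0\le\mathcal D(x,y)\le C(G(x)+G(y))$.

### 2.3 Admissible domains

**Definition 2.1** A bounded Lipschitz domain is *admissible* if every boundary point lies in an open ball $B$ with the following property. After a rotation there are Lipschitz functions $\varphi_N,\varphi_D$ on $\mathbb R^{d-1}$ such that

$$\Omega\cap B=\{x\in B:\varphi_N(x')<x_d<\varphi_D(x')\},$$

the set $\Gamma_N\cap B$ lies on the graph of $\varphi_N$, and $\Gamma_D\cap B$ lies on the graph of $\varphi_D$.

**Lemma 2.1** *Every domain which is admissible in the sense of [14, Definition 2.3] is admissible. This includes all bounded Lipschitz domains with $\overline{\Gamma_D}\cap\overline{\Gamma_N}=\emptyset$.*

The proof is in Appendix A.1.

### 2.4 Stress regularity

**Theorem 2.1** *Let $\Omega$ be admissible, let $W$ satisfy H1 and H2, and let $u$ minimize (1.1) with data (2.6).*

*(a) If $s>0$ and $\tau=\frac{pr}{p+s}\ge1$, then $\sigma\in B^{1/r}_{\tau,r}(\Omega)$. If $s\ge0$ and $\nabla u\in L^\alpha(\Omega)$ for some $\alpha\ge p$, the same holds for $1\le\tau<\frac{\alpha r}{\alpha+s}$.*

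*(b) Suppose that $\frac{pr}{p+s}=p'$. Let $1\le\tau\le p'$, $\frac1r<\lambda<\frac1{r-1}$ and $\lambda\le\frac1\tau$. If $f\in\mathcal N^{r\lambda-1,p'}(\Omega)$, then $\sigma\in\mathcal N^{\lambda,\tau}(\Omega)$.*

Statement (1.5) is the case $r=2$, $\tau=p'$, $\lambda=1/p'$ of (b).

**Theorem 2.2** *Let $\Omega$ be admissible, let $W$ satisfy H1 and H3, and let $u$ minimize (1.1) with data (2.6). Then $V(\nabla u)\in W^{1/2,2}(\Omega)$, that is,*

$$\int_\Omega\int_\Omega\frac{|V(\nabla u(x))-V(\nabla u(y))|^2}{|x-y|^{d+1}}\,dx\,dy<\infty.$$

Unlike [14], we do not assume that $\nabla g$ and $H$ are bounded. Both proofs rest on the next two lemmas.

**Lemma 2.2** *Under the assumptions of either theorem,*
$$\int_{\Omega^t}G\,dx\le Ct\qquad\text{for all }t>0.\tag{2.8}$$

*Proof* It suffices to consider small $t$. Take $B$ as in Definition 2.1, a function $0\le\eta\in C_c^\infty(B)$, and $h=te_d$. The trace of $u-g$ vanishes a.e. on the part of $\partial\Omega$ inside $B_0=B\cap\{x_d>\varphi_N\}$. Setting $u=g$ on $B_0\setminus\Omega$ thus gives $u\in W^{1,p}(B_0)$.

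The function $\eta\triangle_h(u-g)$ vanishes on $\Gamma_D$. We insert it in (2.7). Since $\triangle_h(u-g)$ and $\triangle_h\nabla g$ are $O(t)$ in $L^p$,

$$\int_\Omega\eta\,(\sigma-H):\triangle_h\nabla u\,dx=O(t).$$

Let $J=W(\nabla u)-H:\nabla u$ and $\mathcal B=\triangle_hW(\nabla u)-\sigma:\triangle_h\nabla u\ge0$. Then

$$\mathcal B=\triangle_hJ+\triangle_hH:\nabla u(\cdot+h)-(\sigma-H):\triangle_h\nabla u .$$

As $\|\triangle_hH\|_{L^{p'}}+\|\triangle_h\eta\|_{L^\infty}=O(t)$, we obtain

$$\int_\Omega\eta\mathcal B\,dx+\int_{\Omega\setminus(\Omega+h)}\eta J\,dx=\int_{(\Omega+h)\setminus\Omega}\eta J\,dx+O(t).$$

By the trace inequality, $1+|\nabla g|^p+|H|^{p'}$ has integral $O(t)$ over the $t$-neighborhood of $\partial\Omega$. Hence the right side is $O(t)$, because $u=g$ outside $\Omega$.

On the left, $J\ge c|\nabla u|^p-C(1+|H|^{p'})$. At points with $x+h\notin\Omega$, (2.3) gives $\mathcal B\ge c|\nabla u|^p-C(1+|\nabla g(x+h)|^p)$. So $\eta G$ has integral $O(t)$ over the set of $x\in\Omega$ for which $x+h\notin\Omega$ or $x-h\notin\Omega$. Since both graphs are Lipschitz, this set contains $\Omega^{ct}\cap\operatorname{supp}\eta$. A finite covering of $\partial\Omega$ completes the proof. □

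In the next lemma $O$ is a ball or cube centered at $0$, and $\eta\in C_c^\infty(O)$. We identify $\mathbb R^{d-1}$ with $\{x_d=0\}$.

**Lemma 2.3** *Let either $U=O$ and $n=d$, or $U=O\cap\{x_d>0\}$ and $n=d-1$. Suppose that*
$$\|v\|^p_{W^{1,p}(U)}+\|\Sigma\|^{p'}_{L^{p'}(U)}+\|\operatorname{div}\Sigma\|^{p'}_{L^{p'}(U)}\le K.$$
*In the second case suppose also that $\int_{U\cap\{x_d<t\}}(|v|^p+|\nabla v|^p+|\Sigma|^{p'})\,dx\le Kt$ for all $t>0$. Then, for every $\varepsilon>0$,*

$$\Big|\int_{\mathbb R^n}\int_U\eta(x)\eta(x+h)\,\triangle_h\Sigma:\triangle_h\nabla v\,dx\,\frac{dh}{|h|_\varepsilon^{n+1}}\Big|\le C(\eta,p,d,m)\,K.$$

*Proof* Put $\Lambda w=-\int_{\mathbb R^n}\triangle_hw\,|h|_\varepsilon^{-n-1}dh$. For smooth $w$ on $\mathbb R^n$, the fundamental theorem of calculus gives

$$\Lambda w(x)=-\int_0^1\int_{\mathbb R^n}\frac{y\cdot\nabla w(x+y)}{|y|_{a\varepsilon}^{n+1}}\,dy\,da.$$

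The inner kernel is a truncated Riesz kernel plus a kernel of fixed $L^1$ norm. Truncated Riesz transforms are uniformly bounded on $L^p$ [17, Chap. II]. Hence $\|\Lambda w\|_{L^p(\mathbb R^n)}\le C\|\nabla w\|_{L^p(\mathbb R^n)}$, uniformly in $\varepsilon$. If $n=d-1$, we use this on each plane $x_d=\text{const}$. Also $|\Lambda\eta|\le C$, because the kernel of $\Lambda$ is even.

We have the pointwise identity

$$\eta\,\eta(\cdot+h)\,\triangle_h\Sigma:\triangle_h\nabla v=\triangle_h(\eta\Sigma):\triangle_h(\eta\nabla v)-\triangle_h\eta\,\triangle_h(\eta\,\Sigma:\nabla v).$$

Integrating it over the whole space or half space shows that half of the double integral equals

$$\int\eta\Sigma:\nabla\Lambda(\eta v)\,dx-\int\eta\Sigma:\Lambda(v\otimes\nabla\eta)\,dx-\int\eta\,(\Sigma:\nabla v)\,\Lambda\eta\,dx.$$

The last two terms are bounded by $CK$. With $w=\Lambda(\eta v)$, the first is

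$$-\int\operatorname{div}(\eta\Sigma)\cdot w\,dx-\lim_{t\to0}\frac1t\int_{\{0<x_d<t\}}\eta\,\Sigma e_d\cdot w\,dx,$$

where the limit is present only if $n=d-1$. Hölder's inequality and the bound for $\Lambda$ estimate both parts by $CK$. □

We apply the first case to $\sigma$ and to $u$ minus its mean, rescale, and let $\varepsilon\to0$. Whenever $B_{2\rho}\subset\Omega$, this gives, with $C$ independent of the ball,

$$\int_{B_\rho}\int_{B_\rho}\frac{\mathcal D(x,y)}{|x-y|^{d+1}}\,dx\,dy\le\frac C\rho\int_{B_{2\rho}}\big(G+|\rho f|^{p'}\big)\,dx.\tag{2.9}$$

### 2.5 Proof of Theorem 2.1

In this proof $t$ runs over the integer powers of $2$ below $\operatorname{diam}\Omega$.

(a) Cover $L_t$ by balls $B_{t/8}(x_i)$ with $x_i\in L_t$, such that the balls $B_{t/2}(x_i)\subset\Omega^{3t}$ have bounded overlap. By (2.9) with $\rho=t/4$ and by (2.8),

$$\int_{|h|<t/8}\int_{L_t}\mathcal D(x,x+h)\,dx\,\frac{dh}{|h|^{d+1}}\le C.\tag{2.10}$$

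Let $w=(1+|\nabla u|)^{s/r}$ and $1/q=1/\tau-1/r>0$. By H2,
$$|\sigma(x)-\sigma(y)|\le C\mathcal D(x,y)^{1/r}(w(x)+w(y)).$$
The assumptions on $\tau$ say that $sq/r=p$ or $sq/r<\alpha$. Thus (2.8), interpolated with the $L^\alpha$ bound if necessary, gives $\|w\|_{L^q(\Omega^\rho)}\le C\rho^{\beta}$ for some $\beta>0$ and all $\rho>0$.

A point $x\in\Omega_h$ either has $\delta(x)\le16|h|$ or lies in some $L_t$ with $t>8|h|$. Over the points of the first kind, $\mathcal D(x,x+h)$ has integral at most $C|h|$ by (2.8). Hölder's inequality yields

$$\|\triangle_h\sigma\|_{L^\tau(\Omega_h)}\le C|h|^{1/r+\beta}+C\sum_{t>8|h|}t^\beta\Big(\int_{L_t}\mathcal D(x,x+h)\,dx\Big)^{1/r}.$$

By Minkowski's inequality and (2.10), the norm of the right side in $L^r(\{|h|<1\},|h|^{-d-1}dh)$ is at most $C+C\sum_tt^\beta<\infty$. This is (2.1). Comparing $\sigma(x)$ with its mean over $\Omega\cap B_1(x)$ shows that $\sigma\in L^\tau(\Omega)$ as well.

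(b) Let $t\ge4|h|$. Choose a Lipschitz function $0\le\eta\le1$, supported in $\{t/2\le\delta\le3t\}$, with $\eta=1$ on $L_t$ and $|\nabla\eta|\le C/t$. By (2.8),
$$\|\triangle_hu\|_{L^p(\operatorname{supp}\eta)}\le C|h|t^{1/p}.$$
Put $X=\|\eta^{r'-1}\triangle_h\sigma\|_{L^{p'}}$. Since $r/p'=1+s/p$ and $r(r'-1)=r'$, hypothesis H2, Hölder's inequality and (2.8) give

$$X^r\le Ct^{s/p}\int\eta^{r'}\mathcal D(x,x+h)\,dx.$$

We test $-\operatorname{div}\triangle_h\sigma=\triangle_hf$ with $\eta^{r'}\triangle_hu$ and obtain

$$X^r\le Ct^{s/p}\Big(\frac Xt+|h|^{r\lambda-1}\Big)|h|t^{1/p}=Ct^{(r-1)/p'}\Big(X\frac{|h|}t+|h|^{r\lambda}\Big).$$

Now we solve for $X$ and use $|L_t|\le Ct$ and $\tau\le p'$:

$$\|\triangle_h\sigma\|_{L^\tau(L_t)}\le Ct^{1/\tau}\Big(\frac{|h|}t\Big)^{1/(r-1)}+Ct^{1/(p'r')}|h|^\lambda.$$

Since $t^{1/\tau}\le Ct^\lambda$ and $\lambda<1/(r-1)$, the sum over $t\ge4|h|$ is at most $C|h|^\lambda$. The remaining points lie in $\Omega^{8|h|}$. By (2.8) they contribute at most $2\|\sigma\|_{L^\tau(\Omega^{9|h|})}\le C|h|^{1/\tau}$. □

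### 2.6 Proof of Theorem 2.2

From now on the boundary conditions enter only through (2.8). We may therefore subtract a linear function from $W$ and assume that $DW(0)=0$. We have to bound the finite quantities

$$\mathcal S_\varepsilon=\int_\Omega\int_\Omega\frac{|V(\nabla u(x))-V(\nabla u(y))|^2}{|x-y|_\varepsilon^{d+1}}\,dx\,dy$$

uniformly for small $\varepsilon$.

#### 2.6.1 Local coordinates

Fix a boundary point. After a rigid motion and a dilation it is the origin, and $\Omega$ coincides with a Lipschitz epigraph $\{x_d>\varphi(x')\}$ in a ball as large as we need. These changes affect only constants.

Let $\zeta\ge0$ be a mollifier supported in the unit ball of $\mathbb R^{d-1}$, and let $L=1+\|\nabla\varphi\|_\infty$. We use two maps:

$$\Phi_0(x)=(x',x_d+\varphi(x')),\qquad\Phi_1(x)=\Big(x',\,Lx_d+\int\zeta(z)\varphi(x'-x_dz)\,dz\Big).$$

Both are bi-Lipschitz from $\{x_d>0\}$ onto the epigraph, with Jacobian between $1$ and $2L$. For either choice of $\Phi$ we write $F=D\Phi$, $v=u\circ\Phi$, $A=(\nabla u)\circ\Phi$ and

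$$P=\nabla v=AF,\qquad\Sigma=DW(A)\operatorname{cof}F,\qquad\tilde f=(f\circ\Phi)\det F,\qquad\mathsf V=V(A).$$

We keep the letter $G$ for $1+|A|^p$. Let $U_a=(-a,a)^{d-1}\times(0,a)$. On $U_4$ we have $\delta\circ\Phi\simeq x_d$ and $-\operatorname{div}\Sigma=\tilde f$. By (2.8) and the trace inequality for $v$,

$$\int_{U_4\cap\{x_d<t\}}\big(|v|^p+|P|^p+|\Sigma|^{p'}\big)\,dx\le Ct.\tag{2.11}$$

#### 2.6.2 Decay in thin strips and Carleson weights

In this subsection $\Phi=\Phi_0$, so $F$ does not depend on $x_d$ and $\det F=1$.

The means of $v$ over $0<x_d<t$ converge to the trace $v_0$ as $t\to0$. By (2.11) they are bounded in $W^{1,p}$, so $v_0\in W^{1,p}$. Likewise, the means of $\Sigma e_d$ converge weakly in $L^{p'}$ to some $\nu$ along a sequence $t\to0$. Testing the equation with $\min\{1,x_d/t\}\psi$ gives

$$\int_{U_4}\Sigma:\nabla\psi\,dx=\int_{U_4}\tilde f\cdot\psi\,dx-\int\nu\cdot\psi(x',0)\,dx'.\tag{2.12}$$

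This holds first for smooth $\psi$ with compact support in $(-4,4)^d$, and then by density for all such $\psi\in W^{1,p}$.

Let $k=1+|\nabla v_0|^p+|\nu|^{p'}$, which is integrable on $(-4,4)^{d-1}$. Fix $\beta<1$ so close to $1$ that $\beta p,\beta p'>1$ and the Sobolev embeddings

$$W^{1,\beta p}\subset W^{1-1/p,p}\subset L^{(\beta p')'}\tag{2.13}$$

hold on cubes in $\mathbb R^{d-1}$. For a dyadic cube $Q\subset(-1,1)^{d-1}$ of side $\ell\le1$, let $T=3Q\times(0,3\ell)$ and

$$a_Q=\langle G\rangle_T,\qquad b_Q=\langle k^\beta\rangle_{3Q}^{1/\beta}+\langle|\ell\tilde f|^{p'}\rangle_T,\qquad o_Q=\big\langle|\mathsf V(x)-\mathsf V(y)|^2\big\rangle_{T\times T}.$$

**Lemma 2.4** *For $0<\theta\le1/2$,*
$$\langle G\rangle_{Q\times(0,\theta\ell)}\le C\theta^\vartheta o_Q+C_\theta b_Q.\tag{2.14}$$

*Proof* After replacing $v$ by $v(\ell\,\cdot)/\ell$ we may take $\ell=1$. We drop the index $Q$ and note that $a,b\ge1$. By (2.13) and Poincaré's inequality, $v_0$ has an extension $\bar v$ to $T$ with $\|\nabla\bar v\|_{L^p(T)}^p\le Cb$.

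Extend $A$, $P$, $\Sigma$, $\mathsf V$, $w=v-\bar v$ and $Z=\nabla\bar v$ by zero to $\hat T=3Q\times(-3,3)$. The algebraic relations between $A,P,\Sigma,\mathsf V$ persist, because $DW(0)=0$. Moreover
$$P=\nabla w+Z,\qquad\|w\|^p_{W^{1,p}(\hat T)}\le C(a+b).$$

Let $h=\theta e_d$. Choose $\eta\in C_c^\infty(3Q\times(-2,2))$ with $0\le\eta\le1$ and $\eta=1$ on $Q\times(-1,1)$. Since $\triangle_hF=0$, inequality (2.4) bounds $Y=\int\eta^2|\triangle_h\mathsf V|^2dx$ by a constant times

$$\int\eta^2\triangle_h\Sigma:\triangle_hP=\int\Sigma:\nabla\triangle_{-h}(\eta^2\triangle_hw)+\int\eta^2\triangle_h\Sigma:\triangle_hZ-\int\triangle_h\Sigma:(\triangle_hw\otimes\nabla\eta^2).$$

By (2.12) and (2.13), the first term is at most $Cb^{1/p'}(a+b)^{1/p}$. The second is at most $Ca^{1/p'}b^{1/p}$. In the third we use (2.5), the inequality $\eta\le\eta^{2\vartheta}$ and $\|\triangle_hw\|_{L^p}\le\theta\|\nabla w\|_{L^p}$. Hölder's inequality then bounds it by $CY^\vartheta a^{1/p'-\vartheta}\,\theta(a+b)^{1/p}$. Altogether,

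$$Y\le C(b^\vartheta+\theta Y^\vartheta)(a+b)^{1-\vartheta}.$$

As $1/(1-\vartheta)\ge1+\vartheta$, Young's inequality gives $Y\le C\theta^{1+\vartheta}a+C_\theta b$. On $Q\times(-\theta,0)$ we have $\triangle_h\mathsf V=\mathsf V(\cdot+h)$. Therefore

$$\langle G\rangle_{Q\times(0,\theta)}\le C\theta^\vartheta a+C_\theta b.\tag{2.15}$$

Finally, average the inequality $G(x)\le CG(y)+C|\mathsf V(x)-\mathsf V(y)|^2$ over $x\in T$ and $y\in Q\times(0,\theta_0)$. By (2.15),
$$a\le C\theta_0^\vartheta a+C_{\theta_0}(b+o).$$
A fixed small $\theta_0$ gives $a\le C(b+o)$. Inserting this in (2.15) proves (2.14). □

We call a function $\mu\ge0$ on $\Omega$ a *Carleson weight* if $\mu\le C/\delta$ and $\int_{\Omega\cap B_\rho(z)}\mu\,dx\le C\rho^{d-1}$ for all $z\in\partial\Omega$ and $\rho>0$. The same definition applies in a half space. Bi-Lipschitz maps preserve both conditions.

**Lemma 2.5** *Let $\mu$ be a Carleson weight on $\Omega$. For every $\gamma>0$ there is $C_\gamma$, independent of $\varepsilon$, such that*
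$$\int_\Omega G\min\{\mu,\varepsilon^{-1}\}\,dx\le\gamma\mathcal S_\varepsilon+C_\gamma.$$

*Proof* The weight is bounded away from the boundary, so it suffices to estimate the integral over $U_1$ in one chart. Let $\theta\le1/2$ be a power of $2$. The region $x_d>\theta$ contributes at most $C_\theta$, because $\mu\le C/\theta$ there. So does the region $x_d\le\varepsilon/\theta$, by (2.11).

The rest of $U_1$ is covered by the disjoint sets $Z_Q=Q\times(\theta\ell/2,\theta\ell]$, where $Q$ is dyadic and $\varepsilon\theta^{-2}\le\ell\le1$. Put $\mu_Q=\int_{Z_Q}\mu\,dx$. Divide $Z_Q$ into cubes $R$ of side $\theta^2\ell\ge\varepsilon$. For $x\in R$,
$$G(x)\le C\langle G\rangle_R+C\langle|\mathsf V(x)-\mathsf V|^2\rangle_R.$$
Since $\mu\le C/(\theta\ell)$ on $R$,

$$\int_RG\mu\,dx\le C\langle\mu\rangle_R\int_RG\,dx+C\theta\int_R\int_R\frac{|\mathsf V(x)-\mathsf V(y)|^2}{|x-y|_\varepsilon^{d+1}}\,dx\,dy.$$

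The last terms, summed over all $R$ and $Q$, give at most $C\theta\mathcal S_\varepsilon$.

For the first terms we have two bounds, $\langle\mu\rangle_R\le C/(\theta\ell)$ and $\langle\mu\rangle_R\le C_\theta\ell^{-d}\mu_Q$. We apply (2.14) and use the former bound with $o_Q$ and the latter with $b_Q$:

$$\sum_{R\subset Z_Q}\langle\mu\rangle_R\int_RG\,dx\le\max_R\langle\mu\rangle_R\;\theta\ell^d\big(C\theta^\vartheta o_Q+C_\theta b_Q\big)\le C\theta^\vartheta\ell^{d-1}o_Q+C_\theta\mu_Qb_Q.$$

A pair $(x,y)$ lies in $T\times T$ for boundedly many cubes of each size, and only if $\ell\ge c|x-y|_\varepsilon$. Hence $\sum_Q\ell^{d-1}o_Q\le C\mathcal S_\varepsilon$.

The Carleson condition gives $\sum_{Q'\subset Q}\mu_{Q'}\le C|Q|$. Applying this to the maximal cubes on which $\langle k^\beta\rangle_{3Q}^{1/\beta}$ exceeds a given level, and integrating over the levels, we find

$$\sum_Q\mu_Q\langle k^\beta\rangle_{3Q}^{1/\beta}\le C\int\big(M(k^\beta)\big)^{1/\beta}dx'\le C\int k\,dx'.$$

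Here $M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^{1/\beta}$. The part of $b_Q$ containing $\tilde f$ contributes at most $C\sum_\ell\ell^{p'-1}\|\tilde f\|_{L^{p'}}^{p'}$.

The total is thus at most $C\theta^\vartheta\mathcal S_\varepsilon+C_\theta$, and it remains to take $\theta$ small. □

#### 2.6.3 From tangential to arbitrary differences

From here on $\Phi=\Phi_1$. The reason for this choice is the following property, proved in Appendix A.2.

**Lemma 2.6** *The function*
$$\mu(x)=\int_{\{y_d>0\}}\frac{|F(x)-F(y)|^2}{|x-y|^{d+1}}\,dy+\int_{\mathbb R^{d-1}}\frac{|\triangle_hF(x)|^2}{|h|^d}\,dh$$
*is a Carleson weight on $\{x_d>0\}$.*

For $x,y\in U_4$ write $[w]=w(x)-w(y)$ and $\omega=\kappa+|A(x)|+|A(y)|$. We define three symmetric functions of $(x,y)$:

$$\mathcal F=|[F]|^2\omega^p,\qquad\mathcal E=|[\mathsf V]|^2+\mathcal F,\qquad\Pi=[\Sigma]:[P].$$

Then $\mathcal E\le C\omega^p$. The product rule for differences and (2.5) give

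$$\begin{aligned}|[\Sigma]|&\le C\omega^{p/2-1}\mathcal E^{1/2}\le C\omega^{p-1-p\vartheta}\mathcal E^\vartheta,\\ |[P]|&\le C\omega^{1-p/2}\mathcal E^{1/2}\le C\omega^{1-p\vartheta}\mathcal E^\vartheta.\end{aligned}\tag{2.16}$$

They also give $\Pi=\det F(x)\,[DW(A)]:[A]+O\big(|[\mathsf V]|\mathcal F^{1/2}+\mathcal F\big)$. With (2.4) and Young's inequality we conclude that

$$|\Pi|\le C\mathcal E,\qquad\mathcal E\le C_1\Pi+C_2\mathcal F.\tag{2.17}$$

For a cube $R=Q\times I\subset U_1$ of side $\ell$, let $R^*=3Q\times I$. For a function $\phi(x,y)$ we denote by $\langle\phi\rangle_*$ its mean over $R^*\times R^*$. We denote by $\langle\phi\rangle'_*$ its mean over the pairs in $R^*\times R^*$ with $x_d=y_d$.

**Lemma 2.7** *For every $\gamma>0$,*
$$\langle\mathcal E\rangle_{R\times R}\le\gamma\langle\mathcal E\rangle_*+C\langle\mathcal F\rangle_*+C_\gamma\langle\mathcal E\rangle_*'+C_\gamma\ell^{1+\vartheta}\big\langle G+|\tilde f|^{p'}\big\rangle_{R^*}.\tag{2.18}$$

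*Proof* We first show that for any four points $x,y,z,w$,

$$\begin{aligned}&|\Sigma(x)-\Sigma(y)|\,|P(z)-P(w)|+|P(x)-P(y)|\,|\Sigma(z)-\Sigma(w)|\\&\qquad\le C_\gamma\mathcal E(x,y)+\gamma\big(\mathcal E(z,w)+\mathcal E(x,z)+\mathcal E(y,w)\big).\end{aligned}\tag{2.19}$$

If $\omega(x,y)$ and $\omega(z,w)$ differ by at most a factor $2$, the left side is at most $C\mathcal E(x,y)^{1/2}\mathcal E(z,w)^{1/2}$ by (2.16). Otherwise let $N$ be the larger of the two. Then $|A(x)-A(z)|$ or $|A(y)-A(w)|$ is at least $N/4$, so
$$N^p\le C\big(\mathcal E(x,z)+\mathcal E(y,w)\big).$$
By (2.16) the left side is now at most $C\mathcal E(x,y)^\vartheta N^{p(1-\vartheta)}$. In both cases Young's inequality proves (2.19).

Choose $0\le\psi\in C_c^\infty(3Q)$ with $\int\psi=1$, $\psi\ge c\ell^{1-d}$ on $Q$ and $|\nabla\psi|\le C\ell^{-d}$. Write $\bar w(t)=\int\psi(x')w(x',t)\,dx'$ and

$$\pi(t,t')=\iint\psi(x')\psi(y')\,\Pi\big((x',t),(y',t')\big)\,dx'dy'.$$

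By (2.17), $\langle\mathcal E\rangle_{R\times R}\le C\langle|\pi|\rangle_{I\times I}+C\langle\mathcal F\rangle_*$. Expanding the products shows that

$$\pi(t,t')=\tfrac12\pi(t,t)+\tfrac12\pi(t',t')+\big(\bar\Sigma(t)-\bar\Sigma(t')\big):\big(\bar P(t)-\bar P(t')\big).$$

The absolute values of the first two terms have mean at most $C\langle\mathcal E\rangle_*'$. For the third we use $-\operatorname{div}\Sigma=\tilde f$ and $P=\nabla v$, which give

$$\frac d{dt}\bar\Sigma e_d=\sum_{i<d}\int\partial_i\psi\,\Sigma e_i\,dx'-\int\psi\tilde f\,dx',\qquad\frac d{dt}\bar Pe_i=-\int\partial_i\psi\,Pe_d\,dx'\quad(i<d).$$

Since $\int\partial_i\psi=0$, we may subtract from $\Sigma$ and $P$ their means over $3Q\times\{t\}$. Hence

$$\operatorname*{osc}_I\bar\Sigma e_d\le C\langle|[\Sigma]|\rangle_*'+C\ell\langle|\tilde f|\rangle_{R^*},\qquad\operatorname*{osc}_I\bar Pe_i\le C\langle|[P]|\rangle_*'\quad(i<d).$$

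Estimating column by column, we bound the mean of the absolute value of the third term by

$$C\langle|[\Sigma]|\rangle_*'\langle|[P]|\rangle_*+C\langle|[P]|\rangle_*'\langle|[\Sigma]|\rangle_*+C\ell\langle|\tilde f|\rangle_{R^*}\langle|[P]|\rangle_*.$$

Average (2.19) over $x,y\in R^*$ with $x_d=y_d$ and over $z,w\in R^*$. This bounds the first two products by $C_\gamma\langle\mathcal E\rangle_*'+C\gamma\langle\mathcal E\rangle_*$. For the last product we average the following consequence of (2.16):

$$\ell|\tilde f(z)|\,|[P]|\le C\ell\,\mathcal E^\vartheta\big(|\tilde f(z)|^{p'}+\omega^p\big)^{1-\vartheta}\le\gamma\mathcal E+C_\gamma\ell^{1+\vartheta}\big(|\tilde f(z)|^{p'}+\omega^p\big).$$

Since $\gamma$ is arbitrary, (2.18) follows. □

#### 2.6.4 Conclusion

For a function $\phi(x,y)$ define

$$\mathcal I(\phi,U)=\int_U\int_U\frac{\phi(x,y)}{|x-y|_\varepsilon^{d+1}}\,dy\,dx,\qquad\mathcal I'(\phi,U)=\int_U\int_{\{h\in\mathbb R^{d-1}:\,x+h\in U\}}\frac{\phi(x,x+h)}{|h|_\varepsilon^d}\,dh\,dx.$$

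We use the symmetry of $\mathcal F$, the inequality $\omega^p\le C(G(x)+G(y))$ and the boundedness of $F$. With $\mu$ from Lemma 2.6, transported to $\Omega$, Lemma 2.5 gives for every $\gamma'>0$

$$\mathcal I(\mathcal F,U_4)+\mathcal I'(\mathcal F,U_4)\le C\int_{U_4}G\min\{\mu,\varepsilon^{-1}\}\,dx\le\gamma'\mathcal S_\varepsilon+C_{\gamma'}.\tag{2.20}$$

Take $\eta\in C_c^\infty((-4,4)^d)$ with $0\le\eta\le1$ and $\eta=1$ on $U_3$. Multiply the second inequality in (2.17), with $y=x+h$, by $\eta(x)\eta(x+h)|h|_\varepsilon^{-d}$. Then integrate over $x$ and $h\in\mathbb R^{d-1}$. In view of (2.11), Lemma 2.3 bounds the term containing $\Pi$. Thus

$$\mathcal I'(\mathcal E,U_3)\le C+C\,\mathcal I'(\mathcal F,U_4).\tag{2.21}$$

Next multiply (2.18) by $\ell^{d-1}$. Sum over all cubes $R\subset U_1$ of side $\ell=2^{-j}\in[\varepsilon,1]$ with vertices in $\frac\ell2\mathbb Z^d$.

Let $c_0=1/(4\sqrt d)$ and $\varepsilon\le1/2$. Almost every pair $x,y\in U_{c_0}$ lies in one of these cubes with $\ell\le4|x-y|_\varepsilon$. Conversely, a pair lies in boundedly many sets $R^*\subset U_3$ of each size, and only if $\ell\ge c|x-y|_\varepsilon$. Since $\sum_\ell\ell^\vartheta<\infty$, we obtain

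$$\mathcal I(\mathcal E,U_{c_0})\le C\gamma\,\mathcal I(\mathcal E,U_3)+C\,\mathcal I(\mathcal F,U_3)+C_\gamma\,\mathcal I'(\mathcal E,U_3)+C_\gamma.$$

Here $\mathcal I(\mathcal E,U_3)\le C\mathcal S_\varepsilon+\mathcal I(\mathcal F,U_3)$. We insert (2.21), and then (2.20) with $\gamma'$ small in terms of $\gamma$. The result is

$$\mathcal I\big(|[\mathsf V]|^2,U_{c_0}\big)\le C\gamma\,\mathcal S_\varepsilon+C_\gamma.$$

This bounds the contribution to $\mathcal S_\varepsilon$ of a neighborhood of the chosen boundary point, and the neighborhood does not depend on $\gamma$. Interior balls contribute a bounded amount by (2.4) and (2.9).

Cover $\overline\Omega$ by finitely many neighborhoods of these two kinds. Pairs of points that do not lie in a common neighborhood are a fixed distance apart, so they too contribute a bounded amount. Hence $\mathcal S_\varepsilon\le C\gamma\mathcal S_\varepsilon+C_\gamma$. We choose $\gamma$ with $C\gamma\le1/2$ and let $\varepsilon\to0$. □

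### 2.7 Convex examples

#### 2.7.1 Systems of p-structure

**Corollary 2.1** *Under the assumptions of Theorem 2.2 we have $\nabla u\in L^{pd/(d-1)}(\Omega)$. If $p\le2$, then $\sigma\in W^{1/p',p'}(\Omega)$. If $p\ge2$, then $u\in W^{1+1/p,p}(\Omega)$ and $\sigma\in B^{1/2}_{\tau,2}(\Omega)$ with $\tau=\frac{2dp'}{2d-2+p'}$.*

*Proof* The first claim follows from the embedding $W^{1/2,2}\subset L^{2d/(d-1)}$. By (2.5), the quantity $|\triangle_hV(\nabla u)|^2$ controls $|\triangle_h\sigma|^{p'}$ if $p\le2$, and it controls $|\triangle_h\nabla u|^p$ if $p\ge2$. For $p\ge2$, the first claim, (2.5) and Hölder's inequality also give
$$\|\triangle_h\sigma\|_{L^\tau(\Omega_h)}\le C\|\triangle_hV(\nabla u)\|_{L^2(\Omega_h)}.\qquad\square$$

#### 2.7.2 Optimality

**Proposition 2.1** *Let $d=2$, $m=1$, $p\ge2$, $r=2$ and $s=p-2$, with homogeneous Dirichlet conditions.*

*(i) There are a density satisfying H1 and H2, a disc $\Omega$ and $f\in L^2(\Omega)$ such that $\sigma\notin B^{1/2}_{\tau,q}(\Omega)$ for all $\tau\ge1$ and $q<2$.*

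*(ii) There are a density satisfying H1–H3, a Lipschitz domain $\Omega$ and $f\in C_c^\infty(\Omega)$ such that $V(\nabla u)\notin B^{1/2}_{2,q}(\Omega)$ for all $q<2$, and $\sigma\notin\mathcal N^{\lambda,\tau}(\Omega)$ whenever $1<\tau\le2$ and $\lambda>1/\tau$.*

By (i), the space in (1.4) cannot in general be replaced by $W^{1/r,\tau}$, and (1.5) fails for general $f\in L^{p'}$. By (ii), statements (1.5) and (1.6) are optimal.

*Proof* We use a recursion of Rudin–Shapiro type, as in [11]. Let $a_j>0$, $j\ge0$, be square summable but not $q$-summable for any $q<2$. Put $\chi_j(x)=\exp(i(4^jx_1+16^jx_2))$, $X_0=Y_0=1$ and

$$X_{j+1}=X_j+a_j\chi_jY_j,\qquad Y_{j+1}=\chi_jY_j-a_jX_j.$$

Then $|X_{j+1}|^2+|Y_{j+1}|^2=(1+a_j^2)(|X_j|^2+|Y_j|^2)$, so these functions are uniformly bounded. The block $X_{j+1}-X_j$ has at most $2^j$ frequencies, all in $[4^j,2\cdot4^j)\times[16^j,2\cdot16^j)$. Its coefficient at $\xi^j=\sum_{l\le j}(4^l,16^l)$ equals $a_j$.

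(i) Let $X$ be the $L^2$ limit of $X_j$. Define a periodic function $w$ with $\partial_2w=X-1$ by dividing the Fourier coefficients by $i\xi_2$. Then $\partial_1^2w\in L^2$, because $\xi_1^2\le4\xi_2$ on the spectrum. The Fourier series of $\partial_1w$ converges absolutely, because $\xi_1/\xi_2\le2\cdot4^{-j}$ on the $j$-th block. Hence $w$ is Lipschitz.

Let $u=\eta\operatorname{Re}w$, where $\eta$ is a cut-off function in a large disc $\Omega$ and $\eta=1$ on $[-1,2\pi+1]^2$. With $N=1+\|\nabla u\|_\infty$ set

$$W(A)=\tfrac12A_1^2+(|A|-N)_+^p.$$

This density satisfies H1 and $0\le D^2W(A)\le C(1+|A|)^{p-2}$ a.e. Thus $DW(A)-DW(B)=S(A-B)$ for a symmetric matrix $S$ with $0\le S\le C(1+|A|+|B|)^{p-2}$, and H2 follows.

We have $\sigma=(\partial_1u,0)$, so by convexity $u$ is a minimizer for $f=-\partial_1^2u$. The Fourier coefficient at $\xi^j$ gives, for $|h|<1$,

$$\|\triangle_h\sigma\|_{L^1(\Omega_h)}\ge c\,a_j4^{-j}\,|e^{ih\cdot\xi^j}-1|.$$

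The annulus $16^{-j-1}<|h|<16^{-j}$ therefore contributes at least $c\,a_j^q$ to the $q$-th power of the norm in (2.1) with $\lambda=1/2$. This proves (i).

(ii) The functions $X_j(x_1,0)$ are polynomials in $z=e^{ix_1}$. In the unit disc $\mathbb D$ they converge to a bounded holomorphic function $\Xi$. Its Taylor coefficient of order $n_j=\xi^j_1\simeq4^j$ is $a_j$.

The functional $c_n(w)=\frac{n+1}\pi\int_{\mathbb D}w\bar z^n\,dx$ returns the $n$-th Taylor coefficient of a holomorphic $w$. It has norm $O(n^{1/2})$ on $L^2$. An integration by parts in the angle shows that it has norm $O(n^{-1/2})$ on $W^{1,2}$. Hence
$$a_j\le Cn_j^{1/2}K(1/n_j,\Xi),$$
where $K$ is the $K$-functional of the pair $(L^2,W^{1,2})$. It follows that $\Xi\notin B^{1/2}_{2,q}(\mathbb D)$ for $q<2$.

Let $\Psi$ be a primitive of $1+\Xi/(4\|\Xi\|_\infty)$. Then $\Psi-\mathrm{id}$ is $\frac14$-Lipschitz, so $\Psi$ is a bi-Lipschitz conformal map onto a Lipschitz domain $\Omega$. Define $u$ by $u(\Psi(z))=\eta(z)\log|z|$, where $\eta$ is smooth, vanishes near $0$ and equals $1$ for $|z|\ge1/2$. Then $u$ is Lipschitz, it vanishes on $\partial\Omega$, and $f=-\Delta u\in C_c^\infty(\Omega)$.

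With $N=1+\|\nabla u\|_\infty$, the function $u$ is the minimizer for $W(A)=\frac12|A|^2+(|A|-N)_+^p$. This density satisfies H1–H3 with $\kappa=1$, and $\sigma=\nabla u$. For $|z|>1/2$,
$$(\partial_1u-i\partial_2u)(\Psi(z))=\frac1{z\Psi'(z)}.$$
So $\nabla u\in B^{1/2}_{2,q}(\Omega)$ would imply $\Xi\in B^{1/2}_{2,q}(\mathbb D)$. Since $|\triangle_hV(\nabla u)|\simeq|\triangle_h\nabla u|$, the first assertion follows.

Finally, $\sigma$ is bounded, so $\|\triangle_h\sigma\|_{L^2}^2\le C\|\triangle_h\sigma\|_{L^\tau}^\tau$ for $\tau\le2$. If $\sigma$ belonged to $\mathcal N^{\lambda,\tau}$ with $\lambda\tau>1$, it would belong to $B^{1/2}_{2,1}$, which we have just excluded. □

## 3 Stresses of nonconvex problems

Let $W_0$ be a continuous density with two-sided $p$-growth. Assume that its quasiconvex envelope $W$ is convex and satisfies H1 and H2, and that $W_0$ is differentiable near the set $\{W_0=W\}$. By [14, Theorem 3.1 and Lemma 3.1], every minimizer $u$ for $W_0$ is also a minimizer for $W$, and $DW_0(\nabla u)=DW(\nabla u)$ a.e. Theorem 2.1 therefore applies to the stress of the nonconvex problem.

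Two such densities are the scalar two-well potential $|A-A_1|^2|A-A_2|^2$ and the special Ericksen–James density [14, (3.6)]. For both, $p=4$ and $r=s=2$ by [14, Lemmas 3.2 and 3.3]. The conclusion $\sigma\in\mathcal N^{1/2,4/3}$ of [14, Corollaries 3.1 and 3.3] thus improves as follows.

**Corollary 3.1** *Let $\Omega$ be admissible and let the data satisfy (2.6) with $p=4$. Let $u$ be a minimizer for one of these two densities or for its convex envelope. Then $\sigma\in B^{1/2}_{4/3,2}(\Omega)$. If in addition $f\in\mathcal N^{1/2,4/3}(\Omega)$, then $\sigma\in\mathcal N^{3/4,4/3}(\Omega)$.*

## A Appendix

### A.1 Proof of Lemma 2.1

Near a point outside $\overline{\Gamma_D}\cap\overline{\Gamma_N}$ only one type of boundary condition occurs. There we represent $\partial\Omega$ as one of the two graphs and take a distant constant for the other function.

By [14, Definition 2.3], every remaining point lies in a ball $B$ with the following data: an open cone $\mathcal K$ with vertex $0$, and nonempty open sets $\Omega_D,\Omega_N\subset B$, such that

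$$\overline{B\setminus\Omega}=\overline{\Omega_D\cup\Omega_N},\qquad\Gamma_D\cap B\subset\partial\Omega_D,\qquad\Gamma_N\cap B\subset\partial\Omega_N,$$

$$(\Omega_D+\mathcal K)\cap B\subset\overline{\Omega_D},\qquad(\Omega_N-\mathcal K)\cap B\subset\overline{\Omega_N}.$$

The last two conditions are restatements of [14, (2.24) and (2.23)].

Shrink $\mathcal K$ to a circular cone and rotate its axis to $e_d$. Then $\Omega_D+\mathcal K=\{x_d>\varphi_D\}$ and $\Omega_N-\mathcal K=\{x_d<\varphi_N\}$ for Lipschitz functions $\varphi_D,\varphi_N$. These sets contain $\Omega_D$ and $\Omega_N$, respectively, because the latter are open.

Within $B$ we therefore have $\overline{\Omega_D}=\{x_d\ge\varphi_D\}$ and $\overline{\Omega_N}=\{x_d\le\varphi_N\}$. This gives the required form of $\Omega\cap B$. A point of $\Gamma_D\cap B$ belongs to $\overline{\Omega_D}\cap\overline\Omega$, and hence to the graph of $\varphi_D$. The argument for $\Gamma_N$ is the same. □

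### A.2 Proof of Lemma 2.6

Up to constants, the entries of $F$ are sums of functions

$$E(x)=\int\psi(z)\,b(x'-x_dz)\,dz,$$

where $\psi$ is smooth and supported in the unit ball, and $b=\partial_i\varphi\in L^\infty$. Hence $|F|\le C$ and $|\nabla F|\le C/x_d$. It follows that $|F(x)-F(y)|\le C\min\{1,|x-y|/x_d\}$, and so $\mu\le C/x_d$.

Let $B_\rho$ be a ball centered on $\{x_d=0\}$. Increments longer than $\rho$ contribute at most $C/\rho$ to $\mu$, and thus at most $C\rho^{d-1}$ to its integral over $B_\rho\cap\{x_d>0\}$. The other increments involve $b$ only on the concentric ball of radius $4\rho$. We may therefore set $b=0$ outside that ball, so that $\|b\|^2_{L^2}\le C\rho^{d-1}$.

Define $E$ on all of $\mathbb R^d$ by the same formula. Its Fourier transform in $x'$ is $\hat\psi(x_d\xi')\hat b(\xi')$. By Plancherel's theorem and the inequality $|\xi|\le2|\xi'|+\xi_d^2/|\xi'|$, the contribution of $E$ to $\int\mu\,dx$ is at most

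$$C\int|\xi|\,|\hat E(\xi)|^2d\xi\le C\int|\hat b(\xi')|^2\int_{\mathbb R}\Big(|\xi'|\,|\hat\psi(t\xi')|^2+\frac{|\partial_t[\hat\psi(t\xi')]|^2}{|\xi'|}\Big)dt\,d\xi'\le C\|b\|_{L^2}^2.$$

This computation is valid when $\hat b$ vanishes near the origin, and it extends to all $b\in L^2$ by density and Fatou's lemma. The Carleson condition follows. □
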